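# Exclusive Contracts and the Rate of Statistical Estimation in Competitive Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a data market in which competing buyers may pay effort-averse sources not to sell to their rivals. Earlier analyses of this market fix in advance who sells to whom, and leave open whether the buyers would tolerate that arrangement. We show that the contest over access changes the rate at which the market learns. For any estimation problem with diminishing returns and $N$ sources, the equilibrium cost is governed by the average of the learning curve over the sample sizes $0,\dots,N$, and not by its endpoint. In linear regression, every equilibrium has mean squared error of order $(\ln N)/N$, whereas full sharing gives $1/N$. Even the best equilibrium is therefore inefficient by an unbounded factor. For two buyers with competition parameter $\delta$ we find the exact constant: each buyer's error is $(\delta+o(1))\ln N$ times her error under full sharing, and her total payment is also determined to leading order. Equilibria exist, and the results hold for every compact family of bilateral contracts that contains the exclusive version of the standard quadratic contract.

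## I. Introduction

Firms increasingly build their predictions from readings supplied by many independently owned devices and people. Accurate readings take effort, and a firm can usually observe neither that effort nor the true value being measured. Cai, Daskalakis and Papadimitriou [1] showed that a single buyer can still induce any effort she likes, by scoring each reading against a prediction formed from the others.

Westenbroek, Dong, Ratliff and Sastry [2] placed these contracts in a market with several buyers, each of whom gains when a rival estimates poorly. They opened with three questions:

1. whether rivals will let a source sell to all of them;
2. who ends up paying the sources;
3. whether a buyer who pays more obtains better data.

Their analysis assumes that every source serves every buyer, so it leaves the first question open. They find either no equilibrium or a continuum of equilibria that divide the payments differently. The journal version [3] allows general effort functions and partial sharing. Wadhwa and Dong [4] show that standard refinements do not remove the indeterminacy.

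In this paper, access is an outcome of the game. A buyer may make her payment depend on which other buyers a source serves, and each source chooses its clients. One might expect this to matter little in a large market, where each source is nearly worthless and there are too many to lock up. We prove the following for *every* mixed equilibrium, provided effort costs are small on the relevant scale.

1. With diminishing returns, excess errors plus payments are within constant factors of the *average* excess error over all sample sizes from $0$ to $N$ (Theorem 1). With identical sources, a problem that can be learned exponentially fast is learned by the market only at rate $1/N$.
2. In linear regression the total error is $\Theta((\ln N)/N)$. The price of anarchy and the price of stability are both $\Theta(\ln N)$ (Theorem 2).
3. Between two firms, errors and payments have explicit asymptotics that depend neither on the equilibrium nor on the family of contracts (Theorem 3).

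The intuition for the logarithm is as follows. A buyer left with $n$ readings has error about $1/n$. A rival would pay about $\delta/(nN)$ per source to bring this about. To resist, the buyer's $n$-th highest offer must be of that size for every $n$, and these offers add up to $\delta(\ln N)/N$. She will keep paying for this protection only if attacks do occur, and the attacks cost her the same amount again in error. The proofs do not assume that equilibria have this shape.

Mathematically, the closest earlier work is the AND–OR auction of Hassidim, Kaplan, Mansour and Nisan [5]. There one bidder wants every item and the other wants any one item. They construct an equilibrium in which the first bids equally on all items and the second bids on a random item. In our terms, this resembles a one-sided contest whose learning curve drops to zero after one reading. We treat general learning curves and all equilibria, with every buyer both attacking and defending. The welfare guarantees in [5] concern a fraction of the optimal value, and do not address the rate at which an error vanishes.

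Our market is a game played through agents in the sense of Prat and Rustichini [6]. Exclusion by contracts with many small parties goes back to [7], [8], and defensive overpayment appears in vote buying [9]. Other models of competitive data markets concern the purchase of a single dataset [10], auctions with externalities [11], and posted prices [12], [13]. Roussillon et al. [14] obtain slower regression rates for a different reason, namely free riding among unpaid sources. The use of randomized deviations to bound all equilibria is standard in auction theory [15]. Here we construct deviations that give matching bounds from both sides.

Section II sets up the market. Section III proves the general law and applies it to regression. Section IV determines the constants for two firms, and Section V discusses what remains open.

## II. Mathematical formulation

We follow [2], with bounded effort and truthful delivery of readings as in [3]. The main new element is that each source chooses whom to serve.

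### A. Data market

There are sources $\mathcal S=\{1,\dots,N\}$ and buyers $\mathcal B=\{1,\dots,M\}$, with $M\ge2$. The buyers wish to estimate an unknown function $f$. They simultaneously make offers to the sources. Each source then chooses its clients and its effort, and delivers one reading to all of its clients. A source's client list can be contracted on, but its effort cannot.

### B. Strategic data sources

Source $i$ chooses a client set $A_i\subseteq\mathcal B$ and an effort $e_i\in[0,\bar e_i]$. It produces
$$y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma_i^2(e_i)),$$
with noise independent across sources. The function $\sigma_i^2$ is positive, convex and continuously differentiable, with negative derivative. This covers the exponential form used in [2]. We allow $\bar e_i=0$, and we write $\bar E=\sum_i\bar e_i$. Each source maximizes its expected payment minus its effort.

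### C. Strategic data buyers

Buyer $j$ receives the readings of $S_j=\{i:j\in A_i\}$ and incurs an estimation error $g_j(S_j,e)$. The function $g_j(T,e)$ is continuous in $e$ and depends only on the efforts of the sources in $T$. It does not increase when a source is added or an effort is raised. The Bayes mean squared error is the main example.

We measure errors relative to full sharing at full effort:
$$X_j=g_j(S_j,e)-g_j(\mathcal S,\bar e),\qquad R_j(T)=g_j(T,\bar e)-g_j(\mathcal S,\bar e).$$
Thus $X_j\ge R_j(S_j)\ge0$. Also $X_j\le R_j(T)$ whenever all sources in $T$ serve $j$ at full effort.

Let $\pi_j$ be buyer $j$'s total payment, averaged over the readings. She minimizes the expectation of
$$\mathcal C_j=X_j-\sum_{k\ne j}\delta_k^jX_k+\pi_j. \tag{1}$$
Up to an additive constant, this is the objective analyzed in [2] with conversion rates equal to one.

**Assumption 1.** All $\delta_k^j$ are nonnegative, and $\Delta_k:=\sum_{j\ne k}\delta_k^j$ lies in $(0,1)$ for every $k$.

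In words, each buyer has a rival, and her error hurts her more than it helps all her rivals together.

### D. Structure of payment contracts

An *offer* from $j$ to $i$ is a continuous function $t_i^j(A,e_i)\ge0$ that vanishes when $j\notin A$. It gives the expected payment as a function of the source's own choices. Source $i$ maximizes $\sum_jt_i^j(A_i,e_i)-e_i$, and $\pi_j=\sum_it_i^j(A_i,e_i)$.

Such offers do not require effort to be observed. Let $\hat f^j_{-i}$ be buyer $j$'s estimate from her other readings, or her prior mean if she has none. Let $V_i^j$ be its mean squared error at $x_i$, which she can compute from the efforts that the signed contracts induce. The contract of [1], centered as
$$c_i^j-d_i^j\Big[\big(y_i-\hat f^j_{-i}(x_i)\big)^2-V_i^j\Big],$$
has expectation $c_i^j-d_i^j\sigma_i^2(e_i)$. We take the positive part of this expression, since a source may decline a contract with negative expected payment. Centering removes the coupling between payments that causes the inefficiency in [2], so the inefficiency found below has a different origin.

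One exclusive contract of this form is central. The *buy-out with premium* $b\ge0$ is
$$t_i^j(A,e_i)=\mathbf 1\{A=\{j\}\}\left(b+\bar e_i-2\,\frac{\sigma_i^2(e_i)-\sigma_i^2(\bar e_i)}{|(\sigma_i^2)'(\bar e_i)|}\right)_+ .$$
It never pays more than $b+\bar e_i$. By convexity, the fraction is at least $\bar e_i-e_i$. Hence a source that serves only $j$ gets utility $b$ at full effort. If $b>0$, it gets strictly less at any other effort.

**Assumption 2.** The set of offers available from $j$ to $i$ is compact in the supremum norm. It contains the buy-outs with all premiums in $[0,\bar b]$, where $\bar b=\sum_kR_k(\emptyset)$.

The set is otherwise arbitrary. It may contain nonexclusive contracts, clauses against particular rivals, and scores that are not quadratic.

**Definition 1.** A *response rule* is a Borel map from offer profiles to lotteries over profiles of optimal choices for the sources. An *equilibrium* is a response rule together with a mixed Nash equilibrium of the resulting game between the buyers.

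**Proposition 1.** *An equilibrium exists.*

*Proof.* As in [5], we use the theorem of Simon and Zame [16]. It concerns compact metric strategy spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty, compact, convex values. It states that some Borel selection of the correspondence has a mixed Nash equilibrium.

Consider the triples $(t,\nu,q)$ in which $t$ is an offer profile, $\nu$ is a lottery over optimal responses to $t$, and $q$ is the resulting vector of expected costs. These triples form a compact metrizable set. For each $t$, the possible $q$ form a nonempty convex set. The theorem therefore supplies a Borel selection $q(t)$ with a mixed equilibrium. The projection $(t,\nu,q)\mapsto(t,q)$ is continuous on a compact metrizable set, so it has a Borel right inverse on its image. This turns $q(t)$ into a response rule. ∎

All the bounds below hold for every equilibrium, whatever its response rule.

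## III. Results

Fix an equilibrium, and write
$$J_j=\mathbb E\,\mathcal C_j,\qquad r_j=\mathbb EX_j,\qquad r=\sum_jr_j,\qquad P=\sum_j\mathbb E\pi_j .$$
For $u,v\in\mathbb R_+^N$, let $|v|=\sum_iv_i$ and $\{u>v\}=\{i:u_i>v_i\}$. Maxima of vectors are taken coordinatewise, and $\mathbb E[Y;H]$ means $\mathbb E[Y\mathbf 1_H]$. Until Assumption 3, $c$ and $C$ denote positive constants that depend only on $M$ and the $\delta_k^j$. They may change from line to line.

The *learning curve* $\bar g_j(n)$ is the average of $g_j(T,\bar e)$ over all sets $T$ of size $n$. We say that $R_j$ has *diminishing returns* if $R_j(T)-R_j(T\cup\{i\})$ is nonincreasing in $T$ for each $i$. Identical sources with a convex learning curve have this property. So do arbitrary sources when the error is the posterior entropy of the parameters of $f$.

For $0<\rho\le1$, let $T^\rho$ contain each source independently with probability $\rho^2$, and define
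$$\psi(\rho)=\max_j\ \max_{Z\subseteq\mathcal S,\ |Z|\le\rho N}\ \mathbb E\,R_j(T^\rho\setminus Z).$$
This is the excess error of a buyer who keeps a fixed fraction of the data.

**Theorem 1.** *Suppose each $R_j$ has diminishing returns, and let*
$$\ell_j=\frac1{N+1}\sum_{n=0}^N\big(\bar g_j(n)-\bar g_j(N)\big),\qquad \ell=\max_j\ell_j .$$
*Then every equilibrium satisfies*
$$c\ell-C\bar E\ \le\ r+P\ \le\ C(\ell+\bar E).$$
*Moreover, for all $\rho\in(0,c]$, the errors alone satisfy*
$$r\ \ge\ c\ell-C\big(\bar E+\psi(\rho)\big).$$

The constants do not depend on $N$, on the estimation problem, or on the family of contracts.

The term $\psi$ cannot be dropped. Take two buyers with a common $\delta$, no effort, and $R_j(T)=1-|T|/N$. Let each offer $\delta/N$ for shared service and $2\delta/N$ for exclusive service. Full sharing is then an equilibrium, so $r=0$, although $\ell=1/2$. The theorem forces large errors when data is redundant, in the sense that a fixed fraction of it is nearly as good as all of it.

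We prove three lemmas and then the theorem. Let $w_i^j=\max t_i^j$ be the largest payment that $j$ offers to $i$. Put
$$w^{-j}=\sum_{k\ne j}w^k,\qquad W^j=|w^j|,\qquad W^{-j}=|w^{-j}| .$$
The random vectors $w^1,\dots,w^M$ are independent.

**Lemma 1.** *(a) For every $k\ne j$ and every random $b\in\mathbb R_+^N$ independent of equilibrium play,*
$$J_j\le\mathbb E\Big[R_j(\{b>w^{-j}\})-\delta_k^jR_k(\{b\le w^{-j}\})+|b|\Big]+\bar E .$$

*(b) Buyer $j$ pays source $i$ at least $(w_i^j-w_i^{-j}-\bar e_i)_+$. Also $\mathbb EW^j\le P+\bar E$.*

*(c) If the event $H$ is determined by the offers of $j$, then $\mathbb E[\mathcal C_j;H]=J_j\,\mathbb P(H)$.*

*Proof.* (a) It suffices to treat deterministic $b$. Suppose first that every $b_i\le\bar b$, and let $j$ deviate to buy-outs with premiums $b_i$. Any client set other than $\{j\}$ gives source $i$ utility at most $w_i^{-j}$. So each source with $b_i>w_i^{-j}$ serves only $j$, at full effort. Buyer $k$ can keep only the remaining sources, and $j$ pays at most $|b|+\bar E$. The other terms of (1) are nonpositive, which gives the inequality.

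In particular $J_j\le R_j(\emptyset)+\bar E$. If some $b_i>\bar b$, the right side of (a) is at least $\bar b-R_k(\emptyset)+\bar E\ge R_j(\emptyset)+\bar E$, so the inequality still holds.

(b) Source $i$ can secure utility $w_i^j-\bar e_i$, so its total payment is at least this amount. Summing over $i$ gives the second claim. At most $w_i^{-j}$ of that payment comes from other buyers, which gives the first.

(c) Almost every pure strategy that $j$ uses has expected cost $J_j$. ∎

When we apply part (a), we say that $j$ *bids* $b$. The next definition isolates what we need from the estimation problem.

**Definition 2.** The function $R_j$ has *scale* $\ell_j$ with *slack* $\zeta>0$ if there are random vectors $b^j,a^j\in\mathbb R_+^N$ such that, for every $v\in\mathbb R_+^N$,
$$\mathbb E|b^j|\le\ell_j+\zeta,\qquad \mathbb E R_j(\{b^j>v\})\le|v|+\zeta, \tag{2}$$
$$\mathbb E|a^j|\le\ell_j,\qquad \mathbb E R_j(\{a^j\le v\})\ge\ell_j-|v|-\zeta. \tag{3}$$

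The vector $b^j$ is a defense for $j$: however her rivals spread their offers, the damage is at most the amount they offer. The vector $a^j$ is an attack on $j$ that no much cheaper defense can withstand.

**Lemma 2.** *Suppose each $R_j$ has scale $\ell_j$ with slack $\zeta$. Put $\ell=\max_j\ell_j$ and $\varepsilon=\zeta+\bar E$. Then*
$$c\ell-C\varepsilon\le r+P\le C(\ell+\varepsilon).$$
*Moreover, $|J_j|$ and $\mathbb EW^j$ are at most $C(\ell+\varepsilon)$.*

*Proof.* Let $\kappa=1-\max_k\Delta_k>0$. From (1),
$$\sum_jJ_j\ge\kappa(r+P),\qquad J_j\ge-r. \tag{4}$$

Let $j$ bid $b^j/\lambda$, where $\lambda>0$. By Lemma 1(a), (b) and (2),
$$J_j\le\lambda M(P+\bar E)+(\ell+\zeta)/\lambda+\varepsilon .$$
Take $\lambda=\kappa/(2M^2)$ and sum over $j$. Then (4) gives $r+P\le C(\ell+\varepsilon)$. The bounds on $|J_j|$ and $\mathbb EW^j$ follow.

For the lower bound, choose $k$ with $\ell_k=\ell$, and $j$ with $\delta:=\delta_k^j>0$. Let $j$ bid $\frac\delta4\max(b^j,a^k)$. Apply (2) and (3) with $v=4w^{-j}/\delta$ to get
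$$-r\le J_j\le\Big(\tfrac4\delta\mathbb EW^{-j}+\zeta\Big)-\delta\Big(\ell-\tfrac4\delta\mathbb EW^{-j}-\zeta\Big)+\tfrac\delta4(2\ell+\zeta)+\bar E .$$
Since $\mathbb EW^{-j}\le M(P+\bar E)$, this yields $\delta\ell/2\le r+CP+C\varepsilon$. ∎

Lemma 2 leaves open the possibility that the whole cost consists of payments, which are only transfers. To rule this out, we show that buyers pay for protection only if large attacks occur and do damage.

**Lemma 3.** *In the setting of Lemma 2, suppose $\varepsilon\le\ell$. For $K\ge1$, call the event $H_k=\{W^k>K\ell\}$ a* raid *by $k$. Then $\mathbb P(H_k)\le C/K$, and*
$$\Big|\,\mathbb E[X_k+\pi_k;H_k]-\sum_{l\ne k}\delta_l^k\,\mathbb E[X_l;H_k]\,\Big|\le\frac{C\ell}K. \tag{5}$$
*For every $\lambda>0$,*
$$J_j\le\lambda\sum_{k\ne j}\mathbb E[\pi_k;H_k]+\frac{\ell_j+\zeta}\lambda+\psi(K^{-2})+\varepsilon+\frac{C(1+\lambda)\ell}K. \tag{6}$$
*Finally, whether or not $\varepsilon\le\ell$,*
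$$r\ge c\ell-C\big(\varepsilon+\psi(\rho)\big)\qquad\text{for all }\rho\in(0,c]. \tag{7}$$

*Proof.* The probability bound is Markov's inequality. Inequality (5) follows from Lemma 1(c) and $|J_k|\le C\ell$.

By Lemma 1(b), $W^k\le\pi_k+W^{-k}+\bar E$. Since $W^{-k}$ is independent of $H_k$,
$$\mathbb E[W^k+W^{-k};H_k]\le\mathbb E[\pi_k;H_k]+C\ell/K .$$
Hence, for $H=\bigcup_{k\ne j}H_k$,
$$\mathbb E[W^{-j};H]\le\sum_{k\ne j}\mathbb E[\pi_k;H_k]+C\ell/K. \tag{8}$$

Put $\rho=K^{-2}$ and $\omega=MK\ell/(\rho N)$. Let $j$ bid $\max(b^j/\lambda,\ \omega\mathbf 1_{T^\rho})$. The second vector has expected sum $M\ell/K$. Now condition on the other buyers' offers.

- On $H$, the expectation of the $R_j$ term in Lemma 1(a) is at most $\lambda W^{-j}+\zeta$, by (2).
- Off $H$, we have $W^{-j}\le MK\ell$, so $Z=\{i:w_i^{-j}\ge\omega\}$ has at most $\rho N$ elements. The bid wins $T^\rho\setminus Z$, so the same expectation is at most $\psi(\rho)$.

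Together with (8), this proves (6).

Inequality (7) is trivial if $\varepsilon>\ell$. Otherwise (5) and Assumption 1 give $\sum_k\mathbb E[\pi_k;H_k]\le r+C\ell/K$. Sum (6) over $j$, and use (4) and Lemma 2:
$$c\ell-C\varepsilon\le M\Big(\lambda r+\frac{2\ell}\lambda+\psi(K^{-2})+\varepsilon+\frac{C(1+\lambda)\ell}K\Big).$$
Fix $\lambda=8M/c$. For all $K$ above a constant, the two terms on the right that contain $\ell$ add up to at most $c\ell/2$. This proves (7). ∎

*Proof (Theorem 1).* We show that $R=R_j$ has scale $\ell_j$ with every slack $\zeta>0$. The theorem then follows from Lemmas 2 and 3 on letting $\zeta\to0$.

We use Owen's multilinear extension [17]. For $q\in[0,1]^N$, let $T_q$ *omit* each source $i$ independently with probability $q_i$. Set $F(q)=\mathbb ER(T_q)$. Then $F(0)=0$, and
$$\partial_iF(q)=\mathbb E\big[R(T_q\setminus\{i\})-R(T_q\cup\{i\})\big]\ge0 .$$
By diminishing returns, $\partial_iF$ is nondecreasing in every coordinate. Define
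$$h_i(s)=\partial_iF(s\mathbf 1),\qquad\varphi_i(s)=\int_0^sh_i(u)\,du .$$
Then $\sum_i\varphi_i(s)=F(s\mathbf 1)$. A binomial variable with a uniform success probability is uniform on $\{0,\dots,N\}$, so
$$\sum_i\int_0^1\varphi_i(s)\,ds=\int_0^1F(s\mathbf 1)\,ds=\ell_j. \tag{9}$$
Given $v\in\mathbb R_+^N$, let $q_i=\max\{s\in[0,1]:\varphi_i(s)\le v_i\}$.

*Defense.* Set $b_i^j=\varphi_i(U_i)+\zeta/N$, with the $U_i$ independent and uniform on $(0,1)$. By (9), $\mathbb E|b^j|=\ell_j+\zeta$. The events $b_i^j\le v_i$ are independent and have probabilities at most $q_i$. Thus $\mathbb ER(\{b^j>v\})\le F(q)$. Integrating along the path $s\mapsto\min(s\mathbf 1,q)$ gives
$$F(q)=\sum_i\int_0^{q_i}\partial_iF\big(\min(s\mathbf 1,q)\big)\,ds\le\sum_i\varphi_i(q_i)\le|v| .$$
This proves (2). The middle step is the continuous form of the greedy inequality for submodular functions; see [18].

*Attack.* Set $a_i^j=\varphi_i(U)$, with one uniform $U$ common to all sources. By (9), $\mathbb E|a^j|=\ell_j$. For any set $V$ and any $s$, monotonicity and diminishing returns give
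$$R(V)\ge\mathbb ER(V\cup T_{s\mathbf 1})\ge F(s\mathbf 1)-\sum_{i\in V}h_i(s).$$
Take $V=\{i:\varphi_i(s)\le v_i\}=\{i:s\le q_i\}$ and integrate over $s$. This gives
$$\mathbb ER(\{a^j\le v\})\ge\ell_j-\sum_i\varphi_i(q_i)\ge\ell_j-|v|,$$
which proves (3). ∎

To see what the theorem says, take identical sources and a common convex learning curve $\bar g$ that decreases to zero. Suppose $\bar E=o(\ell)$. For fixed $\rho<1$, the Chernoff bound gives $\psi(\rho)\le\bar g(\lfloor c'N\rfloor)+\bar g(0)e^{-c'N}$ for some $c'>0$. Theorem 1 then gives the following orders for the buyers' total error.

| Learning curve $\bar g(n)$ | Full sharing | Every equilibrium |
|---|---|---|
| $(1+n)^{-\alpha}$, with $0<\alpha<1$ | $N^{-\alpha}$ | $N^{-\alpha}$ |
| $1/(n_0+n)$, with $1\le n_0=o(N)$ | $1/N$ | $\ln(N/n_0)/N$ |
| fixed, positive and summable, such as $e^{-n}$ | $\bar g(N)$ | $1/N$ |

The last row uses the fact that $n\bar g(n)\to0$ for a decreasing summable curve. It shows that an easier problem cannot push the market beyond rate $1/N$. The second row describes mean estimation with $n_0$ public readings. A public dataset of size $o(N)$ does not restore the efficient rate.

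We next consider linear regression, the main example of [1] and [2]. Its mean squared error need not have diminishing returns, so Theorem 1 does not apply directly. We measure efficiency as in [2].

**Definition 3.** The *social loss* of an outcome is $\mathcal L=\sum_k(1-\Delta_k)\,g_k(S_k,e)+\sum_ie_i$. The *price of anarchy* and the *price of stability* are the supremum and the infimum of $\mathbb E\mathcal L/\min\mathcal L$ over equilibria.

Let $f(x)=\theta^{\mathsf T}x$ with $\theta\sim N(0,I_d)$. The buyers use the posterior mean, which remains defined when they hold few readings. Let $Q_j$ be the second-moment matrix of buyer $j$'s test distribution. Then
$$g_j(T,e)=\operatorname{tr}\Big[Q_j\Big(I+\sum_{i\in T}\frac{x_ix_i^{\mathsf T}}{\sigma_i^2(e_i)}\Big)^{-1}\Big].$$
Write $z_i=x_i/\sigma_i(\bar e_i)$, $G=\sum_iz_iz_i^{\mathsf T}$ and $m_j=\operatorname{tr}(Q_jG^{-1})$.

**Assumption 3.** As $N\to\infty$, the quantities $d$, $M$, $\delta_k^j$ and $Q_j\ne0$ are fixed. In addition,
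$$\max_i\|z_i\|=O(1),\qquad\lambda_{\min}(G)=\Omega(N),\qquad\bar E=O(1/N).$$

From now on, constants may depend on this assumption. We have $m_j=\Theta(1/N)$, and the error under full sharing is $g_j(\mathcal S,\bar e)=m_j(1-O(1/N))$. Under full sharing, one reading changes the error by $O(1/N^2)$. The condition on $\bar E$ therefore says that, on average, a full-effort reading costs at most a constant multiple of its marginal value.

**Theorem 2.** *Under Assumption 3, uniformly over all equilibria,*
$$\sum_j\mathbb E\,g_j(S_j,e)=\Theta\Big(\frac{\ln N}N\Big).$$
*The price of anarchy and the price of stability are both $\Theta(\ln N)$.*

The following lemma gives more than this theorem needs. Its exact constants are used in Section IV.

**Lemma 4.** *Under Assumption 3, put $\ell_j=m_j\ln N$. There are $\rho_0>0$ and $\zeta=o((\ln N)/N)$ such that the following hold for large $N$.*

*(a) $\psi(\rho)\le C/(\rho^2N)$ for all $\rho\le\rho_0$.*

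*(b) Some random vector $b^j$ satisfies (2).*

*(c) For each $\tau\in[1/\ln N,1]$ there is a random vector $a\in\mathbb R_+^N$ such that, for all $v\in\mathbb R_+^N$,*
$$\tau\,\mathbb E|a|\le\ell_j,\qquad\tau\,\mathbb ER_j(\{a\le v\})\ge2\ell_j-|v|-\zeta .$$

*Proof.* Drop the index $j$ and write $g(T)=g_j(T,\bar e)$. Then $g(T)-m\le R(T)\le g(T)\le\operatorname{tr}Q$. Define
$$\beta_i=z_i^{\mathsf T}G^{-1}QG^{-1}z_i,\qquad\text{so that}\quad\sum_i\beta_i=m,\quad0\le\beta_i\le C/N^2 .$$

We begin with a bound for random sets. Let $T$ contain each source $i$ independently with probability $p_i$. Put $\Gamma=\sum_ip_iz_iz_i^{\mathsf T}$, and suppose $\gamma:=\lambda_{\min}(\Gamma)\ge8$.

The matrix Chernoff bound [19, Theorem 1.1] applies to independent positive semidefinite $d\times d$ matrices $Y_i$ with $\|Y_i\|\le B$ and $\sum_i\mathbb EY_i=I$. For $0<u<1$ it gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le1-u\Big)\le d\,e^{-u^2/(2B)} .$$
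Take $Y_i=\mathbf 1\{i\in T\}\,\Gamma^{-1/2}z_iz_i^{\mathsf T}\Gamma^{-1/2}$, with $B=C/\gamma$ and $u=\gamma^{-1/3}\le1/2$. Outside the exceptional event, $g(T)\le(1+2u)\operatorname{tr}(Q\Gamma^{-1})$. On it, $g(T)\le\operatorname{tr}Q$. Since $\operatorname{tr}(Q\Gamma^{-1})\le C/\gamma$, we obtain
$$\mathbb Eg(T)\le\operatorname{tr}(Q\Gamma^{-1})+C\gamma^{-4/3}. \tag{10}$$

(a) Choose $\rho_0$ so small that $\sum_{i\notin Z}z_iz_i^{\mathsf T}\succeq cNI$ whenever $|Z|\le\rho_0N$. The set $T^\rho\setminus Z$ then has $\gamma\ge c\rho^2N$. If $\gamma\ge8$, use (10). Otherwise use $g\le\operatorname{tr}Q$.

(b) Put $L=(\ln N)^{1/3}$ and $\hat\beta_i=\beta_i+L^{-1/6}N^{-2}$. With independent uniform $U_i$, set
$$b_i=\begin{cases}L/N&\text{if }U_i\le L/N,\\ \hat\beta_i/U_i&\text{otherwise.}\end{cases}$$
Then $\mathbb E|b|\le L^2/N+\sum_i\hat\beta_i\ln N=(1+o(1))\,m\ln N$.

Fix $v$. If $|v|\ge\operatorname{tr}Q$, then $R\le|v|$ on every set. Otherwise $Z=\{i:v_i\ge L/N\}$ has at most $CN/L$ elements. For $i\notin Z$, the probability $p_i=\mathbb P(b_i>v_i)$ satisfies
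$$p_i\ge L/N,\qquad1/p_i\le1+v_i/\hat\beta_i. \tag{11}$$
The first bound gives $\gamma\ge cL$ for the random set $\{b>v\}$.

Let $G_0=\sum_{i\notin Z}z_iz_i^{\mathsf T}$. The Gauss–Markov inequality gives
$$\Gamma^{-1}\preceq G_0^{-1}\Big(\sum_{i\notin Z}\frac{z_iz_i^{\mathsf T}}{p_i}\Big)G_0^{-1}. \tag{12}$$
To verify it, sum the outer products of the vectors $(\sqrt{p_i}\,z_i,\ z_i/\sqrt{p_i})$ over $i\notin Z$, and take a Schur complement.

Since $\|G-G_0\|\le CN/L$, we have $\|G_0^{-1}-G^{-1}\|\le C/(NL)$. Hence, for large $N$,
$$z_i^{\mathsf T}G_0^{-1}QG_0^{-1}z_i\le\beta_i+C/(N^2L)\le\hat\beta_i .$$
Now (11) and (12) give
$$\operatorname{tr}(Q\Gamma^{-1})\le\sum_{i\notin Z}\frac{\hat\beta_i}{p_i}\le|v|+\frac CN,\qquad \frac1\gamma\le\frac C{N^2}\sum_{i\notin Z}\frac1{p_i}\le C\Big(\frac1N+L^{1/6}|v|\Big).$$
Also $\gamma^{-1/3}\le CL^{-1/3}$. Substituting in (10),
$$\mathbb ER(\{b>v\})\le(1+CL^{-1/6})\,|v|+C/N .$$
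This holds for all $v$. Multiplying $b$ by $1+CL^{-1/6}$ gives (2).

(c) For positive definite $\Lambda$ and symmetric $Y$, expanding $(\Lambda^{-1}-Y)\Lambda(\Lambda^{-1}-Y)\succeq0$ gives $\Lambda^{-1}\succeq2Y-Y\Lambda Y$. Take $\Lambda=I+\sum_{i\in T}z_iz_i^{\mathsf T}$ and $Y=G^{-1}/s$. Then, for every set $T$ and every $s>0$,
$$g(T)\ge\frac{2m}s-\frac1{s^2}\Big(\sum_{i\in T}\beta_i+\frac C{N^2}\Big). \tag{13}$$

Let $U$ be uniform on $(0,\tau)$, and set $a_i=(\beta_i/U)\,\mathbf 1\{U\ge1/N\}$. Then $\tau\mathbb E|a|=m\ln(N\tau)\le m\ln N$.

Apply (13) to $T=\{i:\beta_i/s\le v_i\}$ and integrate over $s\in[1/N,\tau]$. If $\beta_i,v_i>0$, source $i$ contributes at most $\beta_i\int_{\beta_i/v_i}^\infty s^{-2}ds=v_i$ to the subtracted sum. Otherwise it contributes nothing. Therefore
$$\tau\,\mathbb ER(\{a\le v\})\ge2m\ln(N\tau)-|v|-C/N .$$
Since $\ln(N\tau)\ge\ln N-\ln\ln N$, this proves (c). ∎

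*Proof (Theorem 2).* By Lemma 4(b), and (c) with $\tau=1$, each $R_j$ has scale $m_j\ln N$ with slack $o((\ln N)/N)$. Both $\bar E$ and $\psi(\rho)$ are $O(1/N)$ for a small fixed $\rho$. Lemma 2 and (7) therefore give $r=\Theta((\ln N)/N)$.

The errors under full sharing add only $O(1/N)$, which proves the first claim. It also follows that $\mathbb E\mathcal L=\Theta((\ln N)/N)$. Every outcome has $\mathcal L=\Omega(1/N)$, and full sharing at full effort has $\mathcal L=O(1/N)$. This proves the second claim. ∎

## IV. Example: Between two firms

Now let $M=2$ and $\delta_1^2=\delta_2^1=\delta\in(0,1)$. The firms may have different test distributions. Throughout this section, $k$ denotes the rival of $j$.

**Theorem 3.** *Under Assumption 3, uniformly over all equilibria and all families of contracts that satisfy Assumption 2,*
$$\mathbb E\,g_j(S_j,e)=(\delta+o(1))\,m_j\ln N,$$
$$\mathbb E\,\pi_j=(1+o(1))\,(\delta m_j+\delta^2m_k)\ln N .$$
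*All but a vanishing fraction of buyer $j$'s expected error is incurred on an event that is determined by her rival's offers and has probability $o(1)$. In particular, there is no pure equilibrium for large $N$.*

*Proof.* Take any sequence of equilibria with $N\to\infty$. Put $\ell_j=m_j\ln N$ and $\ell=\max(\ell_1,\ell_2)$. All three are of order $(\ln N)/N$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive $o(\ell)$.

By Lemmas 2 and 4, the quantities $r$, $P$, $|J_j|$ and $\mathbb EW^j$ are $O(\ell)$. Define raids as in Lemma 3, with $K=(\ln N)^{1/5}$. Then $\mathbb P(H_j)\to0$, and Lemma 4(a) gives $\psi(K^{-2})\le CK^4/N=o(\ell)$.

Split payments and errors according to who raids:
$$O_j=\mathbb E[\pi_j;H_j],\qquad D_j=\mathbb E[\pi_j;H_j^c],$$
$$u_j=\mathbb E[X_j;H_k],\qquad n_j=\mathbb E[X_j;H_k^c],\qquad s_j=\mathbb E[X_j;H_j].$$
All of these are nonnegative, and $r_j=u_j+n_j$.

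*Step 1: three equilibrium relations.* Inequality (5) gives
$$O_k+s_k\approx\delta u_j. \tag{14}$$
Lemma 1(c), applied to $H_j^c$, gives
$$J_j\approx u_j+n_j-s_j-\delta n_k+D_j. \tag{15}$$
For each fixed $\lambda>0$, inequality (6) gives
$$J_j\lesssim\lambda O_k+\ell_j/\lambda. \tag{16}$$

*Step 2: the cost of defense.* We claim that
$$D_j\gtrsim\delta\ell_j. \tag{17}$$
Put $\mu_i=\mathbb Ew_i^k+\bar e_i$ and $v_i=(w_i^j-\mu_i)_+$. Condition on the offers of $j$. By Lemma 1(b), independence and Jensen's inequality, her conditional expected payment to source $i$ is at least $v_i$. Hence $D_j\ge\mathbb E[|v|;H_j^c]$.

Let $a$ be the attack on $j$ from Lemma 4(c), with $\tau=1/\ln N$. Let $k$ bid $\max(\delta a+\mu,\ b^k)$. We bound the terms of Lemma 1(a) in turn.

- By (2), the term for her own error has expectation at most $\mathbb EW^j+\zeta=O(\ell)$.
- The expected sum of her bid is at most $\delta\mathbb E|a|+O(\ell)$.
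- A source at which her bid is at most $w_i^j$ satisfies $a_i\le v_i/\delta$.

Since $R_j\ge0$ and $J_k\ge-O(\ell)$, we obtain
$$\delta\,\mathbb E\big[R_j(\{a\le v/\delta\});H_j^c\big]\le\delta\,\mathbb E|a|+O(\ell).$$
Multiply by $\tau$, and apply Lemma 4(c) conditionally on the offers of $j$:
$$2\delta\ell_j\,\mathbb P(H_j^c)-\mathbb E[|v|;H_j^c]\lesssim\delta\ell_j .$$
As $\mathbb P(H_j^c)\to1$, this proves (17).

*Step 3: the inequalities are tight.* Set $\lambda=1/\delta$ in (16), and substitute (14) and (15). The terms $u_j$ cancel, leaving
$$n_j-\delta n_k-s_j+s_k/\delta+(D_j-\delta\ell_j)\lesssim0 .$$
Add this inequality for the two buyers:
$$(1-\delta)(n_1+n_2)+\Big(\frac1\delta-1\Big)(s_1+s_2)+\sum_j(D_j-\delta\ell_j)\lesssim0 .$$
By (17) and $\delta<1$, we get $n_j\approx0$, $s_j\approx0$ and $D_j\approx\delta\ell_j$. Consequently
$$u_j\approx r_j,\qquad O_k\approx\delta r_j,\qquad J_j\approx r_j+\delta\ell_j. \tag{18}$$

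*Step 4: the constant.* Let $x$ be a limit point of the bounded sequence $r_j/(\delta\ell_j)$. Substitute (18) in (16), with $\lambda=y/\delta$. This gives
$$x+1\le xy+1/y\qquad\text{for every }y>0 .$$
Equality holds at $y=1$, so the derivative of the right side vanishes there. Hence $x=1$.

Thus $r_j\approx\delta\ell_j$, and $\mathbb E\pi_j=D_j+O_j\approx\delta\ell_j+\delta^2\ell_k$. Since $g_j(\mathcal S,\bar e)=o(\ell)$, both formulas follow. The relation $n_j\approx0$ shows that almost all of the expected error occurs on $H_k$. Therefore $0<\mathbb P(H_k)<1$ for large $N$, which excludes a pure equilibrium. The sequence was arbitrary, so the conclusions are uniform. ∎

For a large two-firm market, Theorem 3 answers the three questions of [2].

First, the firms do not permit full sharing. Each occasionally tries to corner the market, and these rare attempts account for almost all of the other's expected error.

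Second, the bill is determined to leading order. Firm $j$ spends $\delta m_j\ln N$ outside her raids and $\delta^2m_k\ln N$ during them. The indeterminacy found in [2]–[4] concerns who covers the cost of effort, which is of the smaller order $1/N$.

Third, the firm with more at stake pays more, but gains no relative advantage. Both firms' errors are inflated by the same factor $\delta\ln N$.

## V. Closing remarks

When rival buyers can contract on exclusivity, their losses depend on the whole learning curve, including sample sizes far below the amount of data available. In regression this costs a factor of order $\ln N$ in every equilibrium. Enlarging the family of bilateral contracts cannot remove the loss while buy-outs remain available.

Several cases are not covered. We have not determined the constant for three or more buyers, and we have not treated the zero-sum case $\delta=1$ or unbounded effort. We have also assumed that a source's expected payment depends only on its own choices. A contract that pays more when few other sources sign might deter cornering more cheaply. Whether such contracts, or a market-maker offering them, can restore the efficient rate in every equilibrium is a natural next question.

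## References

[1] Y. Cai, C. Daskalakis, and C. H. Papadimitriou, "Optimum statistical estimation with strategic data sources," *COLT*, 2015.

[2] T. Westenbroek, R. Dong, L. J. Ratliff, and S. S. Sastry, "Statistical estimation with strategic data sources in competitive settings," arXiv:1704.01195, 2017.

[3] T. Westenbroek, R. Dong, L. J. Ratliff, and S. S. Sastry, "Competitive statistical estimation with strategic data sources," *IEEE Trans. Automatic Control*; arXiv:1904.12768, 2019.

[4] S. Wadhwa and R. Dong, "Equilibrium selection in data markets: Multiple-principal, multiple-agent problems with non-rivalrous goods," arXiv:2004.00196, 2020.

[5] A. Hassidim, H. Kaplan, Y. Mansour, and N. Nisan, "Non-price equilibria in markets of discrete goods," *EC*, 2011; arXiv:1103.3950.

[6] A. Prat and A. Rustichini, "Games played through agents," *Econometrica*, vol. 71, 2003.

[7] E. B. Rasmusen, J. M. Ramseyer, and J. S. Wiley, "Naked exclusion," *American Economic Review*, vol. 81, 1991.

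[8] I. R. Segal and M. D. Whinston, "Naked exclusion: Comment," *American Economic Review*, vol. 90, 2000.

[9] T. Groseclose and J. M. Snyder, "Buying supermajorities," *American Political Science Review*, vol. 90, 1996.

[10] J. Dong, H. Elzayn, S. Jabbari, M. Kearns, and Z. Schutzman, "Equilibrium characterization for data acquisition games," arXiv:1905.08909, 2019.

[11] A. Agarwal, M. Dahleh, T. Horel, and M. Rui, "Towards data auctions with externalities," *Games and Economic Behavior*, vol. 148, 2024.

[12] S. Hossain and Y. Chen, "Equilibrium of data markets with externality," arXiv:2302.08012, 2023.

[13] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song, "Equilibrium pricing in oligopolistic data markets," arXiv:2608.14018, 2026.

[14] B. Roussillon, N. Gast, P. Loiseau, and P. Mertikopoulos, "Asymptotic degradation of linear regression estimates with strategic data sources," arXiv:2106.14636, 2021.

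[15] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *STOC*, 2013.

[16] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, 1990.

[17] G. Owen, "Multilinear extensions of games," *Management Science*, vol. 18, 1972.

[18] F. Bach, "Submodular functions: From discrete to continuous domains," *Mathematical Programming*, vol. 175, 2019.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.
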